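# Hotelling-Type Tensor Deflation at Nearly Linear Rank: A Non-Asymptotic Random Tensor Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hotelling deflation of an asymmetric tensor of order $d\ge3$, made of a rank-$r$ signal and Gaussian noise, whose dimensions are comparable and sum to $N$. Seddik, Guillaud, Decurninge and Goulart proposed limiting equations for the resulting singular values and alignments, for bounded $r$ and assuming that the limits exist. We prove equations that hold at finite $N$, with no convergence assumption, and that remain accurate in mean square over the steps when $r$ and the number $k$ of steps are $o(N/\log N)$. Their total squared error is $O(k(r+k)\log N/N)$, uniformly in the signal and over all choices of critical points with singular values above the spectral norm of the noise. The rate and the range of ranks are optimal up to the logarithm, and the threshold is sharp. The equations contain memory terms that are missing from the earlier system and matter already at rank two.

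## 1. INTRODUCTION

The spiked tensor model was introduced in [2], and its maximum likelihood estimator was analyzed in [3] in the symmetric rank-one case. The works [4, 5] attach a random matrix to a critical point of the likelihood and derive equations for its singular value and alignments.

For several spikes, a simple algorithm is Hotelling deflation, which repeatedly subtracts a rank-one approximation. Seddik, Guillaud, Decurninge and Goulart [1, Theorem 3.4] state a system of equations for its output when the spikes are correlated. They assume that the rank is bounded and that all singular values and alignments converge almost surely. Related analyses treat symmetric tensors [6], orthogonalized deflation [7], joint low-rank approximation [8] and unfolding methods [9]. All of them keep the rank bounded.

A second line of work counts critical points with the Kac–Rice formula. It covers one spike [10], finitely many spikes [11] and products of spheres with an external field [12], and it gives non-asymptotic tail bounds [13]. The limiting spectral norm of the noise is known for equal dimensions [14, 15] and in general [16, 17]. To our knowledge, no precise description of deflation with correlated spikes has been published for a growing rank.

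**Contribution:** We give such a description for ranks and numbers of steps that are nearly linear in the dimension (Theorem 3.3). It is uniform in the strengths and correlations of the spikes. With $k=r$ steps, every individual equation has vanishing error if $r=o(\sqrt{N/\log N})$, and the system holds in mean square if $r=o(N/\log N)$. At linear rank, even the first equation can fail (Proposition 3.9). For singular values above an explicit constant, we deduce a data-driven estimate of the accuracy of the computed vectors (Corollary 3.4). Our equations agree with those of [1] at the first step. Later steps carry additional terms, and Section 3.4 shows that they cannot be dropped.

The proof combines the Kac–Rice method, used to locate critical points as in [10, 12], with step-by-step Gaussian conditioning in the spirit of [18]. The main obstacle at growing rank is that the Gram matrices of the computed vectors may be almost singular. We handle this with bounds from real algebraic geometry, which depend only on degrees and numbers of variables. Covering bounds of this kind for low-rank tensors appear in [19].

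## 2. NOTATION AND BACKGROUND

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_F$ for that of a matrix, and $\|\cdot\|$ for spectral norms. The entrywise product is $\circ$.

### 2.1. Tensor notation and contractions

For $u=(u_1,\dots,u_d)$ with $u_\ell\in\mathbb R^{n_\ell}$, let $u^\otimes=\bigotimes_\ell u_\ell$ and $u^{-\ell}=\bigotimes_{m\ne\ell}u_m$. The tensor $y\otimes_\ell v$ has the vector $y$ in mode $\ell$ and the tensor $v$ in the other modes. The mode-$\ell$ unfolding of $T$ is $T_{(\ell)}$. A *singular tuple* $(\lambda,u)$ consists of a scalar and unit vectors such that
$$T_{(\ell)}u^{-\ell}=\lambda u_\ell\qquad\text{for all }\ell .$$
Equivalently, $u$ is a critical point of $\langle T,u^\otimes\rangle$ on the product of spheres, with value $\lambda$.

### 2.2. Random matrix theory background

Let $N=\sum_\ell n_\ell$ and $c_\ell=n_\ell/N$. As in [1, 5], let $\mu$ be the probability measure with Stieltjes transform $g=\sum_\ell g_\ell$, where $g_\ell^2-(g+z)g_\ell-c_\ell=0$. Put $f(z)=z+g(z)$ and $h_\ell=-c_\ell/g_\ell$.

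Let $G$ be the symmetric matrix with zero diagonal blocks of sizes $n_\ell$ and independent $\mathcal N(0,1/N)$ entries above them. Its free counterpart has distribution $\mu$, so [20, Corollary 2.9] gives
$$\Big|\mathbb E\operatorname{Tr}\phi(G)-N\int\phi\,d\mu\Big|\le C\|\phi\|_{W^{6,1}(\mathbb R)}.\tag{1}$$

For $\xi\ge0$, let $\gamma_\ell(\xi)>0$ solve $\gamma_\ell(\xi+\gamma_\ell)=c_\ell$, and define
$$\Lambda(\xi)=\xi+\sum_\ell\gamma_\ell,\qquad \mathcal C(\xi)=\frac12\sum_\ell c_\ell\log\frac{c_\ell}{\gamma_\ell^2}-\frac12\xi\Lambda(\xi).$$
Differentiation gives
$$\Lambda'=1-\sum_\ell\frac{\gamma_\ell}{\xi+2\gamma_\ell},\qquad \mathcal C'=-\xi\Lambda'.$$
The function $\Lambda$ is strictly convex. For $d\ge3$ it attains its minimum $\lambda_e$ at some $\xi_e>0$. Moreover $\lambda_e\ge1$, since $1=\sum_\ell\gamma_\ell(\xi+\gamma_\ell)\le\Lambda^2$.

For $\lambda>\lambda_e$, let $\xi_+$ be the largest root of $\Lambda(\xi)=\lambda$. Then $g_\ell(\lambda)=-\gamma_\ell(\xi_+)$ and $f(\lambda)=\xi_+$ for large $\lambda$. A Stieltjes transform cannot be continued analytically through the right endpoint of its support. Hence these identities hold on all of $(\lambda_e,\infty)$, and $\mu$ has no mass there.

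The function $\mathcal C$ vanishes at $0$, increases up to $\xi_e$, and then decreases to $-\infty$. Let $\xi_\star$ be its positive zero, and set
$$\lambda_\star=\Lambda(\xi_\star)>\lambda_e .$$
For three equal dimensions, $\lambda_e\approx1.633$ and $\lambda_\star\approx1.657$.

When the $c_\ell$ converge to positive limits, the spectral norm of a tensor with i.i.d. $\mathcal N(0,1/N)$ entries is $\lambda_\star+o(1)$. This is [16, Theorem 1] with $q(\ell)=1-\gamma_\ell(\xi_\star)^2/c_\ell$, whose hypothesis was verified in [17]. We use this fact only to prove sharpness.

### 2.3. Counting tools

**Kac–Rice formula** [21, Chapter 6]. Let $T$ be a Gaussian tensor. Suppose that the Riemannian gradient $\nabla$ of $\langle T,u^\otimes\rangle$ has a density $p_u$ at each point of an open set $\mathcal U$. Then, for Borel weights $\Upsilon(u,T)\ge0$,
$$\mathbb E\sum_{u\in\mathcal U:\,\nabla=0}\Upsilon=\int_{\mathcal U}p_u(0)\,\mathbb E\big[|\det\nabla^2|\,\Upsilon\mid\nabla=0\big]\,du .$$

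**Isolated zeros** [22]. A real polynomial system of degree at most $D$ in $q$ unknowns has at most $(2D)^q$ isolated solutions.

**Nets.** Consider a polynomial map of degree at most $d$ from $\mathbb R^q$ to a space of dimension at most $N^d$. Any subset of its image lying in the ball of radius $N^d$ contains an $N^{-3d}$-net of size $N^{Cq}$, where $C=C(d)$. Indeed, $M\ge q$ polynomials of degree at most $d$ have at most $(50dM/q)^q$ sign patterns [23, Theorem 6.2.1]. Apply this to the coordinates of the map minus the numbers $jN^{-4d}$, $|j|\le N^{5d}$, and keep one point per pattern.

## 3. MODEL AND MAIN RESULTS

Let $d\ge3$ and
$$T=P+Z,\qquad P=\sum_{q=1}^r\beta_q\,x_{q,1}\otimes\dots\otimes x_{q,d},$$
where $Z$ has i.i.d. $\mathcal N(0,1/N)$ entries. The weights $\beta_q$ and unit vectors $x_{q,\ell}$ are deterministic and arbitrary. Let $X_\ell=\operatorname{span}_q x_{q,\ell}$, with orthogonal projection $\Pi_\ell$. The proofs use only that $P\in\bigotimes_\ell X_\ell$ and $1\le\dim X_\ell\le r$, so $r$ may also be read as a bound on the multilinear rank.

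**Tensor deflation:** A *path* of length $k$ is a sequence $(\lambda_i,u_i)_{i\le k}$ in which $(\lambda_i,u_i)$ is any singular tuple of
$$T_i=T-\sum_{j<i}\lambda_ju_j^\otimes .$$
It is *greedy* if $\lambda_i=\|T_i\|$ for all $i$. It is *admissible* if $\lambda_i\ge\lambda_\star+\delta$ for all $i$, a condition that can be checked on the output.

**Assumption 3.1.** The numbers $d$, $\delta>0$ and $c_0>0$ are fixed, and $c_\ell\ge c_0$ for all $\ell$. Constants $C,\kappa>0$, and those implicit in $O(\cdot)$, depend only on them. We assume $s:=r+k\le N/C$ for a sufficiently large $C$, and put
$$\varepsilon^2=\frac{ks\log N}{N}.$$

Admissible paths can be long. For orthonormal spikes with all $\beta_q\ge\beta$, a greedy path has $\lambda_{i+1}\ge\beta\sqrt{1-i/r}-\|Z\|$ for $i<r$. To see this, test $T_{i+1}$ on $y\otimes_1x_q^{-1}$, with the best $q$ and the best unit $y\in X_1$ orthogonal to $u_{1,1},\dots,u_{i,1}$.

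### 3.1. The analytical approach and the equations

We first determine how the noise acts on the subspaces that a path explores. Put
$$S_\ell^i=X_\ell+\operatorname{span}_{j\le i}u_{j,\ell},\qquad F_\ell^i=\operatorname{span}_{j\le i}u_j^{-\ell}.$$
Write the component of $u_{i,\ell}$ orthogonal to $S_\ell^{i-1}$ as $a_{i,\ell}e_{i,\ell}$, and that of $u_i^{-\ell}$ orthogonal to $F_\ell^{i-1}$ as $\sigma_{i,\ell}v_{i,\ell}$. Here $a_{i,\ell},\sigma_{i,\ell}\ge0$, and $e_{i,\ell},v_{i,\ell}$ have norm one. Projecting mode $m$ onto $(S_m^{i-1})^\perp$ shows that
$$\sigma_{i,\ell}\ge a_{i,m}\qquad(m\ne\ell).\tag{2}$$
Step $i$ is *regular* if $a_{i,\ell}>0$ for all $\ell$. For a path with regular steps, define
$$\theta_i=\sum_\ell\sqrt{c_\ell}\;e_{i,\ell}\otimes_\ell v_{i,\ell},\qquad\Theta=\sum_{i\le k}\theta_i .$$

**Theorem 3.2.** *Under Assumption 3.1, with probability at least $1-N^{-ks}-\exp(-N)$, every admissible path of length $k$ is regular and satisfies*
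$$|\langle Z-\Theta,\tau\rangle|\le C\varepsilon|\tau|\quad\text{for all }\tau\in\textstyle\bigotimes_\ell S_\ell^k\text{ of rank at most }k,\tag{3}$$
$$\sum_{i,\ell}\lambda_i^2\Big(\sqrt{c_\ell}\,\frac{a_{i,\ell}}{\sigma_{i,\ell}}+g_\ell(\lambda_i)\Big)^2\le C\varepsilon^2.\tag{4}$$

The proof is in Section 3.2.

**Singular values and alignments:** We use the signed alignments
$$\alpha_{qq',\ell}=\langle x_{q,\ell},x_{q',\ell}\rangle,\qquad \rho_{qi,\ell}=\langle x_{q,\ell},u_{i,\ell}\rangle,\qquad \eta_{ji,\ell}=\langle u_{j,\ell},u_{i,\ell}\rangle,$$
and the $k\times k$ matrices with entries
$$K_{\ell,ji}=\prod_{m\ne\ell}\eta_{ji,m},\qquad K_{\ell m,ji}=\prod_{m'\ne\ell,m}\eta_{ji,m'},\qquad A_{\ell,ji}=\lambda_jK_{\ell,ji}\mathbf 1_{j\le i}.$$
Let $U_\ell,V_\ell,E_\ell$ have columns $u_{i,\ell},u_i^{-\ell},e_{i,\ell}$, and let $B_\ell=P_{(\ell)}V_\ell$. Define upper triangular Cholesky factors by
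$$L_\ell^\top L_\ell=K_\ell,\qquad R_\ell^\top R_\ell=U_\ell^\top(I-\Pi_\ell)U_\ell=\eta_\ell-\rho_\ell^\top\alpha_\ell^+\rho_\ell ,$$
where $\alpha_\ell^+$ is the pseudoinverse. Thus $(I-\Pi_\ell)U_\ell=E_\ell R_\ell$, and $V_\ell L_\ell^{-1}$ has columns $v_{i,\ell}$. Finally, set
$$\Gamma_\ell=\sqrt{c_\ell}\,L_\ell^{-1}R_\ell,\qquad H_\ell=A_\ell-\sum_{m\ne\ell}\Gamma_m\circ K_{\ell m}.$$
These two matrices are upper triangular and depend only on the singular values and alignments.

**Theorem 3.3.** *On the event of Theorem 3.2, every admissible path of length $k$ satisfies, for each $\ell$,*
$$\big\|(\Pi_\ell U_\ell H_\ell-B_\ell)L_\ell^{-1}\big\|_F^2+\big\|R_\ell H_\ell L_\ell^{-1}-\sqrt{c_\ell}I\big\|_F^2+\sum_i\lambda_i^2\big(\Gamma_{\ell,ii}+g_\ell(\lambda_i)\big)^2\le C\varepsilon^2.\tag{5}$$
*In particular, $H_{\ell,ii}=h_\ell(\lambda_i)+O(\varepsilon)$. For all $i,j\le k$, $q\le r$ and $\ell\le d$, the following hold with error $O(\varepsilon)$:*
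$$f(\lambda_i)+\sum_{j'<i}\lambda_{j'}\prod_m\eta_{j'i,m}-\sum_{q'}\beta_{q'}\prod_m\rho_{q'i,m}=\sum_m\sum_{j'<i}\Gamma_{m,j'i}K_{m,j'i},\tag{6}$$
$$\sum_{j'\le i}\rho_{qj',\ell}H_{\ell,j'i}=\sum_{q'}\beta_{q'}\alpha_{qq',\ell}\prod_{m\ne\ell}\rho_{q'i,m},\tag{7}$$
$$\sum_{j'\le i}\eta_{jj',\ell}H_{\ell,j'i}-\sum_{j'\le j}\Gamma_{\ell,j'j}K_{\ell,j'i}=\sum_{q'}\beta_{q'}\rho_{q'j,\ell}\prod_{m\ne\ell}\rho_{q'i,m}.\tag{8}$$

The matrices in (5) have one column per step, so the mean squared error per step is $O((r+k)\log N/N)$. The system of [1] is what (6)–(8) become if the off-diagonal entries of $\Gamma_\ell$ are deleted and the alignments are replaced by their absolute values.

*Proof.* The singular tuple equations read $Z_{(\ell)}V_\ell=U_\ell A_\ell-B_\ell$. The columns of this matrix lie in $S_\ell^k$.

The mode-$m$ part of $\Theta$ equals $\sum_jy_j\otimes_mu_j^{-m}$, where the $y_j$ are the columns of $\sqrt{c_m}E_mL_m^{-\top}$. Since $\langle y_j,u_{i,m}\rangle=\Gamma_{m,ji}$, we get
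$$\Theta_{(\ell)}V_\ell=\sqrt{c_\ell}E_\ell L_\ell+U_\ell\sum_{m\ne\ell}\Gamma_m\circ K_{\ell m}.$$
Consequently
$$\mathcal E_\ell:=(Z-\Theta)_{(\ell)}V_\ell=U_\ell H_\ell-B_\ell-\sqrt{c_\ell}E_\ell L_\ell .$$
The tensor with unfolding $\mathcal E_\ell K_\ell^{-1}V_\ell^\top$ has rank at most $k$ and norm $\|\mathcal E_\ell L_\ell^{-1}\|_F$. Its inner product with $Z-\Theta$ is the square of that norm. So (3) gives $\|\mathcal E_\ell L_\ell^{-1}\|_F\le C\varepsilon$. Splitting along $X_\ell\oplus X_\ell^\perp$ gives the first two terms of (5), and (4) gives the third.

The columns of $L_\ell$ have norm one, so each column of $\mathcal E_\ell$ has norm $O(\varepsilon)$. Its inner product with $x_{q,\ell}$ gives (7). Its inner product with $u_{j,\ell}$ gives (8), because $\sqrt{c_\ell}U_\ell^\top E_\ell L_\ell=\Gamma_\ell^\top K_\ell$. Finally, $\Gamma_{m,ii}=-g_m(\lambda_i)+O(\varepsilon)$ yields the formula for $H_{\ell,ii}$, and turns the case $j=i$ of (8) into (6). ∎

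The matrices $A_\ell,K_\ell,K_{\ell m}$ are observable. This allows the accuracy of deflation to be estimated without knowing $P$ or $r$.

**Corollary 3.4.** *On the same event, consider an admissible path with $\underline\lambda:=\min_i\lambda_i\ge5\sqrt d$. The system*
$$\hat\Gamma_\ell=c_\ell\hat H_\ell^{-1},\qquad\hat H_\ell=A_\ell-\sum_{m\ne\ell}\hat\Gamma_m\circ K_{\ell m}$$
*has a unique solution with $\|\hat\Gamma_\ell\|\le4c_\ell/\underline\lambda$ for all $\ell$, and*
$$\frac1k\sum_{i\le k}\Big(\operatorname{dist}(u_{i,\ell},X_\ell)-\sqrt{(\hat\Gamma_\ell^\top K_\ell\hat\Gamma_\ell)_{ii}/c_\ell}\Big)^2\le\frac{C(r+k)\log N}{\underline\lambda^2N}.$$

*Proof.* We use an identity familiar from the analysis of the Kaczmarz method. If $D$ is the upper triangle of $K_\ell$, diagonal included, then $D+D^\top=K_\ell+I$. Hence $|L_\ell y|^2+|y|^2\le2|y||Dy|$, which implies $|y|\le2|Dy|$ and $|L_\ell y|\le|Dy|$. Therefore $\|A_\ell^{-1}\|\le2/\underline\lambda$ and $\|L_\ell A_\ell^{-1}\|\le1/\underline\lambda$.

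Entrywise multiplication by a Gram matrix of unit vectors does not increase the spectral norm. On the stated set, a Neumann series thus gives $\|\hat H_\ell^{-1}\|\le4/\underline\lambda$ and $\|L_\ell\hat H_\ell^{-1}\|\le2/\underline\lambda$. The fixed-point map preserves this set and contracts the sum of the spectral norms by the factor $16/\underline\lambda^2<1$.

Put $\hat R_\ell=L_\ell\hat\Gamma_\ell/\sqrt{c_\ell}$ and $\delta_\ell=\|R_\ell-\hat R_\ell\|_F$. Then
$$(R_\ell-\hat R_\ell)\hat H_\ell=\sum_{m\ne\ell}R_\ell\big((\Gamma_m-\hat\Gamma_m)\circ K_{\ell m}\big)+\big(R_\ell H_\ell-\sqrt{c_\ell}L_\ell\big).$$
Column $i$ of $U_\ell((\Gamma_m-\hat\Gamma_m)\circ K_{\ell m})$ is a contraction of column $i$ of $V_m(\Gamma_m-\hat\Gamma_m)$ with unit vectors. So the $m$-th summand has Frobenius norm at most $\sqrt{c_m}\delta_m$. By (5),
$$\max_\ell\delta_\ell\le\frac{4\sqrt d}{\underline\lambda}\max_\ell\delta_\ell+\frac{C\varepsilon}{\underline\lambda},$$
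and so $\delta_\ell\le C\varepsilon/\underline\lambda$. The two quantities in the statement are the norms of column $i$ of $R_\ell$ and of $\hat R_\ell$. ∎

### 3.2. Proof of Theorem 3.2

We bound an exponential moment summed over all admissible paths. The aim is to lose only a factor $N^{Cs}$ per step. Let $\mathcal G=\{\|Z\|\le\sqrt d+2\}$. Gaussian comparison gives $\mathbb E\|Z\|\le\sum_\ell\sqrt{c_\ell}\le\sqrt d$, so concentration gives $\mathbb P(\mathcal G^c)\le\exp(-N)$. On $\mathcal G$ we have $|Z|\le N^d$.

**Lemma 3.5.** *Almost surely, every path of length $k$ with positive singular values is regular.*

*Proof.* Consider the semialgebraic set of pairs (path of length $i$, tensor $T$) whose first irregular step is $i$. It suffices to show that its dimension is less than that of the tensor space.

Step $j$ prescribes the projection of $T$ on $\mathcal V(u_j)=\sum_\ell\mathbb R^{n_\ell}\otimes_\ell u_j^{-\ell}$. This space has dimension $N-d+1$, which is also the number of parameters of a step. The vectors $u_{j,\ell}$, $j<i$, are linearly independent in each mode. In product bases extending them, the spaces $\mathcal V(u_j)$ involve disjoint sets of basis tensors, because $d\ge3$. So the first $i-1$ steps bring as many constraints as parameters. We show that step $i$ brings more constraints than parameters.

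For each $\ell$ with $\sigma_{i,\ell}>0$, step $i$ adds the constraint space $(S_\ell^i)^\perp\otimes_\ell v_{i,\ell}$, of dimension at least $n_\ell-s$. These spaces are orthogonal to each other and to the earlier $\mathcal V(u_j)$. By Assumption 3.1, $n_\ell>(d+1)s$. There are three cases.

* All $\sigma_{i,\ell}$ are positive. There are at least $N-ds$ new constraints. Since $u_{i,\ell}\in S_\ell^{i-1}$ for some $\ell$, there are at most $N-n_\ell+s$ parameters.
* Some $\sigma_{i,\ell}$ vanishes and some $\sigma_{i,m}$ does not. Then $u_i^{-\ell}\in F_\ell^{i-1}$, and $(T_i)_{(\ell)}$ maps this space into $S_\ell^{i-1}$. So $u_{i,m'}\in S_{m'}^{i-1}$ in every mode $m'$. There are at most $ds$ parameters and at least $n_m-s$ constraints.
* All $\sigma_{i,\ell}$ vanish. The only rank-one tensors in $F_\ell^{i-1}$ are multiples of the $u_j^{-\ell}$, so $u_i=u_j$ up to signs for some $j<i$. But $(T_i)_{(1)}u_j^{-1}$ is a combination of the $u_{j',1}$ with $j<j'<i$. It cannot be a nonzero multiple of $u_{j,1}$, so this case is empty. ∎

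**Conditioning:** Fix $i-1$ regular steps. Write $S_\ell,F_\ell$ for the spaces with index $i-1$, and $S'_\ell,F'_\ell$ for those with index $i$. We omit the index $i$ from $\lambda,u,a,\sigma,e,v$. Put
$$\mathcal L_{i-1}=\bigotimes_\ell S_\ell\ \oplus\ \bigoplus_\ell\big(S_\ell^\perp\otimes_\ell F_\ell\big).$$
Given a *core* $Q\in\bigotimes_\ell S_\ell$, let $\mathbb E_{i-1}$ denote expectation when $T-Q$ is centered Gaussian on $\mathcal L_{i-1}^\perp$ with covariance $I/N$. Under each such law, $Z$ means $T-P$. The original law, conditioned on the projection $w_0$ of $Z$ on $\bigotimes_\ell X_\ell$, is $\mathbb E_0$ with core $P+w_0$.

For unit vectors $e_\ell\in S_\ell^\perp$, put
$$S'_\ell=S_\ell\oplus\mathbb Re_\ell,\qquad\nu_\ell=n_\ell-\dim S'_\ell,\qquad\nu=\sum_\ell\nu_\ell,\qquad\mathcal W=\Big(\bigotimes_\ell S'_\ell\Big)\cap\mathcal L_{i-1}^\perp .$$
The projection of $T_i$ on $\bigotimes_\ell S'_\ell$ is $Q-\sum_{j<i}\lambda_ju_j^\otimes+w$, where $w\sim\mathcal N(0,I/N)$ on $\mathcal W$. An *inner point* is a nondegenerate critical point of this small tensor on the product of hemispheres
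$$\{u_\ell\in S'_\ell:\ |u_\ell|=1,\ \langle u_\ell,e_\ell\rangle>0\}.$$

Split the full tangent space at $u$ into the inner directions, which lie in the $S'_\ell$, and the outer directions $\bigoplus_\ell S_\ell'^\perp$. The negative Hessian of $\langle T_i,u^\otimes\rangle$ then has the block form
$$M=\begin{pmatrix}M_0&-Y\\-Y^\top&\lambda I-\Phi\end{pmatrix}.$$
For $\ell\ne m$, the $(\ell,m)$ blocks of $Y$ and $\Phi$ are restrictions of the contraction of $T$ with $u$ in the other $d-2$ modes. Their $(\ell,\ell)$ blocks vanish. Define
$$J=\prod_\ell\Big(\frac{a_\ell}{\sigma_\ell}\Big)^{\nu_\ell}\frac{|\det M|}{|\det M_0|}.$$

**Lemma 3.6.** *For every Borel weight $\Upsilon(u,T)\ge0$,*
$$\mathbb E_{i-1}\sum_{\text{regular steps }u}\Upsilon=\Big(\frac N{2\pi}\Big)^{\nu/2}\int de\ \mathbb E_w\sum_{u\text{ inner}}\mathbb E_i[J\,\Upsilon],\tag{9}$$
*where $de$ is surface measure and $\mathbb E_i$ has core $Q+w$.*

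*Proof.* Suppose $u_\ell\notin S_\ell$ for all $\ell$, and choose bases containing $u_\ell$ and a basis of $S_\ell$. Then $\mathcal V(u)$ involves only basis tensors with at least $d-1$ factors $u_\ell$, while $\mathcal L_{i-1}$ involves only those with at least $d-1$ factors in the $S_\ell$. So $\mathcal V(u)\cap\mathcal L_{i-1}=0$. The gradient therefore has a density, and the Kac–Rice formula applies.

The volume element is $\prod_\ell a_\ell^{\nu_\ell}\,de$ times that of the hemispheres. The inner gradient depends only on $w$. The outer gradient in mode $\ell$ is $\sigma_\ell$ times the component of $T$ in $S_\ell'^\perp\otimes_\ell v_\ell$. We have the orthogonal decomposition
$$\mathcal L_i=\mathcal L_{i-1}\oplus\mathcal W\oplus\bigoplus_\ell\big(S_\ell'^\perp\otimes_\ell v_\ell\big).$$
Hence the outer gradient is independent of $w$, and its density at zero is $\prod_\ell(N/2\pi\sigma_\ell^2)^{\nu_\ell/2}$. Given $w$ and a vanishing outer gradient, $T$ has the law $\mathbb E_i$.

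The pairs $(u,w)$ with vanishing inner gradient form an affine bundle over the hemispheres, which is a connected analytic manifold. At $u=e$, $w=e^\otimes$ we have $M_0=I$. So $\det M_0\ne0$ almost everywhere on this manifold, and we may multiply and divide by $|\det M_0|$. The Kac–Rice formula for the small tensor, read from right to left, then gives (9). ∎

Next we bound $J$. For fixed $e$, an inner point is locally a smooth function of $w$, and so is $v=(v_\ell)_\ell$. The derivative $\partial v$ with respect to $w$ has rank at most $ds$. Let $\mathfrak m$ be the sum of the absolute values of all its minors in fixed orthonormal bases, the empty minor being $1$. Put
$$b_\ell=\frac{\lambda a_\ell}{\sigma_\ell},\qquad \underline b=\min(1,b_1,\dots,b_d),$$
$$\Delta=\det\big(|I-\Phi/\lambda|+N^{-1}I\big),\qquad\psi(\lambda)=\int\log(1-x/\lambda)\,d\mu(x),$$
where $|I-\Phi/\lambda|$ is the matrix absolute value.

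**Lemma 3.7.** *For admissible steps, the following hold.*

*(a) On $\mathcal G$, $J\le N^{Cs}\,\underline b^{-3ds}\,\mathfrak m\,\Delta\prod_\ell b_\ell^{n_\ell}$.*

*(b) If $w$ is Gaussian on $\mathcal W$ with covariance $I/N$ and any mean, then $\mathbb E_w\sum_{u\text{ inner}}\mathfrak m\le N^{Cs}$.*

*(c) $\mathbb E_k\big[\mathbf 1_{\mathcal G}\prod_{i\le k}\Delta_i\big]\le\exp\big(N\sum_i\psi(\lambda_i)+Cks\big)$.*

*Proof.* (a) Regard $a$ and $\sigma$ as block scalar matrices on the outer directions. The Schur complement formula gives
$$J=\big|\det\big(\sigma^{-1}(\lambda I-\Phi)a-\sigma^{-1}Y^\top M_0^{-1}Ya\big)\big|.$$
Under $\mathbb E_i$, the tensor $T$ is orthogonal to every $S_\ell'^\perp\otimes_\ell F'_\ell$. We use this twice.

First, for an outer vector $y=(y_m)$, let $\pi_m$ be the projection of $T_{(m)}^\top y_m$ on $\bigotimes_{\ell\ne m}S'_\ell$. Put $\mathcal By=\sum_me_m\otimes_m\pi_m$. Since $\pi_m\perp F'_m$, the tensor $\mathcal By$ lies in $\mathcal W$, and its inner gradient at $u$ is $Yay$. By implicit differentiation, the derivative of $u$ in the direction $\mathcal By$ is $M_0^{-1}Yay$.

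Second, an inner variation $\dot u$ changes $u^{-\ell}$ by $\sigma_\ell\dot v_\ell$ modulo $F'_\ell$. Hence $\sigma^{-1}Y^\top\dot u=\mathcal A\dot v$, where $(\mathcal A\dot v)_\ell$ is the projection of $T_{(\ell)}\dot v_\ell$ on $S_\ell'^\perp$.

It follows that $J=|\mathcal P(\lambda)|$, where
$$\mathcal P(\zeta)=\det(\Omega_\zeta-\mathcal A\,\partial v\,\mathcal B),\qquad\Omega_\zeta=\sigma^{-1}(\zeta I-\Phi)a .$$
The signal does not contribute to $\mathcal A$, $\mathcal B$ or $\Phi$. So on $\mathcal G$ we have $\|\mathcal A\|,\|\mathcal B\|\le N^C$ and $\|\Phi\|\le d(\sqrt d+2)$.

As $\Phi$ has at most $N$ eigenvalues, some complex circle around $\lambda$ of radius less than $1/N$ stays at distance at least $1/(4N^2)$ from all of them. On this circle,
$$|\det\Omega_\zeta|\le\Delta\prod_\ell b_\ell^{\nu_\ell},\qquad\big\|(\zeta I-\Phi)^{-1}-\zeta^{-1}I\big\|=\frac{\|\Phi+\Phi^2(\zeta I-\Phi)^{-1}\|}{|\zeta|^2}\le\frac{CN^2}{\lambda^2}.$$
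The $(\ell,m)$ block of $\Omega_\zeta^{-1}$ is that of $(\zeta I-\Phi)^{-1}$ multiplied by $\sigma_m/a_\ell$. This factor equals $\lambda/b_\ell$ if $\ell=m$. Otherwise it is at most $\lambda^2/(b_\ell b_m)$, by (2). Thus $\|\Omega_\zeta^{-1}\|\le CN^2\underline b^{-2}$.

Expanding in principal minors and applying the Cauchy–Binet formula, we obtain
$$|\mathcal P(\zeta)|=|\det\Omega_\zeta|\,\big|\det(I-\partial v\,\mathcal B\Omega_\zeta^{-1}\mathcal A)\big|\le|\det\Omega_\zeta|\,\mathfrak m\,(N^C\underline b^{-2})^{ds}.$$
The maximum principle and $0\le n_\ell-\nu_\ell\le s$ give (a).

(b) At most $N^{Cs}$ minors have size at most $ds$. Fix one of size $j$, with rows $\mathsf I$ and columns $\mathsf J$, and condition on the coordinates of $w$ outside $\mathsf J$. The density of $w_{\mathsf J}$ is at most $N^{j/2}$. By the area formula,
$$\int\sum_{u\text{ inner}}\Big|\det\frac{\partial v_{\mathsf I}}{\partial w_{\mathsf J}}\Big|\,dw_{\mathsf J}=\int_{[-1,1]^j}\#\Big\{(w_{\mathsf J},u):\ v_{\mathsf I}=y,\ \det\frac{\partial v_{\mathsf I}}{\partial w_{\mathsf J}}\ne0\Big\}\,dy .$$
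Each point counted gives an isolated solution of a polynomial system of degree at most $2d$ in the $O(s)$ unknowns $w_{\mathsf J},u,\lambda,\sigma_\ell^{-1}$. The system consists of the singular tuple equations of the small tensor, $|u_\ell|^2=|v_\ell|^2=1$, and $v_{\mathsf I}=y$. So the count is at most $C^s$. This includes the case $j=0$ and proves (b).

(c) On the support of $\mu$, the quantity $1-x/\lambda_i$ is bounded below by a positive constant. Smoothing $|1-x/\lambda_i|$ from above near its zero and applying a cutoff, we obtain a smooth function $\phi_i$ such that:

* $\phi_i(x)=\log(1-x/\lambda_i)$ on the support of $\mu$;
* $\log(|1-x/\lambda_i|+1/N)\le\phi_i(x)+C/N$ for $|x|\le d(\sqrt d+2)$;
* the support of $\phi_i$ and its derivatives up to order six are uniformly bounded.

On $\mathcal G$ we then have $\log\Delta_i\le\operatorname{Tr}\phi_i(\Phi_i)+C$.

Compress $\Phi_i$ to $\bigoplus_\ell(S_\ell^k)^\perp$. Its entries above the diagonal blocks are coordinates of $T$ along orthonormal tensors with two factors orthogonal to the $S_\ell^k$. These tensors lie in $\mathcal L_k^\perp$. So under $\mathbb E_k$ the compression is distributed as a principal submatrix of $G$. It has codimension at most $ds$ in both $\Phi_i$ and $G$, and by interlacing each comparison changes $\operatorname{Tr}\phi_i$ by $O(s)$.

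Finally, $\operatorname{Tr}\phi_i(G)$ is a $C$-Lipschitz function of the standardized entries. By (1) and Gaussian concentration,
$$\mathbb E\exp\big(k\operatorname{Tr}\phi_i(G)\big)\le\exp\big(kN\psi(\lambda_i)+Ck^2\big).$$
Hölder's inequality for $k$ factors gives (c). ∎

**The exponential rate:** For $b\in(0,\infty)^d$, let $\Xi$ be the matrix with unit diagonal and off-diagonal entries $b_\ell b_m/\lambda^2$. Define
$$\mathcal Q=\sup_{\omega\in\mathbb R^d}\Big(\omega\cdot b-\frac12\omega^\top\Xi\omega\Big),\qquad\mathcal I=\mathcal Q-\sum_\ell c_\ell\log\frac{b_\ell}{\sqrt{c_\ell}}-\frac12-\psi(\lambda),\qquad b_\ell^*=-\frac{\lambda g_\ell(\lambda)}{\sqrt{c_\ell}}.$$

**Lemma 3.8.** *Let $\lambda\ge\lambda_\star+\delta$. Let $z_1,\dots,z_d$ have Gram matrix $\Xi$, let $p$ in their span satisfy $\langle p,z_\ell\rangle=b_\ell$, and put $\theta=\sum_\ell\sqrt{c_\ell}z_\ell$. Then $\mathcal Q=|p|^2/2$, and*
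$$\mathcal I\ge2\kappa\big(|b-b^*|^2+|p-\theta|^2\big),\qquad\log(1/\underline b)\le C(1+\mathcal I).$$

*Proof.* The identity for $\mathcal Q$ follows by completing the square. We study $\mathcal I$ as a lower semicontinuous function on all of $(0,\infty)^d$. If $\mathcal Q<\infty$, then $0\preceq\Xi\preceq dI$, so $\mathcal Q\ge|b|^2/(2d)$. Consequently
$$\mathcal I\ge\mathcal Q/2+c_0\log(1/\underline b)-C.\tag{10}$$
This gives the last claim and shows that $\mathcal I$ attains its minimum.

We have
$$\mathcal C(\xi_+)=\log\lambda+\psi(\lambda)+\frac12-\frac12\sum_\ell c_\ell\log c_\ell-\frac{\lambda^2}2 ,$$
since both sides have derivative $-\xi_+$ in $\lambda$ and their difference vanishes at infinity. With $t_\ell=b_\ell^2/\lambda^2$, it follows that
$$\mathcal I=\mathcal Q-\frac{\lambda^2}2-\frac12\sum_\ell c_\ell\log t_\ell-\mathcal C(\xi_+).$$
Here $\mathcal C(\xi_+)<0$ because $\lambda>\lambda_\star$.

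If $t=\max_\ell t_\ell\ge1$, then optimizing a single coordinate of $\omega$ gives $\mathcal Q\ge\lambda^2t/2$. As $\lambda\ge1$, we get $\mathcal I\ge-\mathcal C(\xi_+)>0$.

Otherwise put $y_\ell=t_\ell/(1-t_\ell)$ and $\xi=\lambda/(1+\sum_\ell y_\ell)$. The Sherman–Morrison formula gives
$$\mathcal I=\frac12\sum_\ell c_\ell\log(1+1/y_\ell)-\frac{\lambda^2}{2(1+\sum_\ell y_\ell)}-\mathcal C(\xi_+).$$
The critical points are given by $\xi^2y_\ell(1+y_\ell)=c_\ell$, that is, $y_\ell=\gamma_\ell(\xi)/\xi$ and $\Lambda(\xi)=\lambda$. At such a point $\mathcal I=\mathcal C(\xi)-\mathcal C(\xi_+)$. The root $\xi_+$ corresponds to $b=b^*$ and $\mathcal I=0$. A smaller root $\xi_-$, if there is one, gives
$$\mathcal I=\int_{\xi_-}^{\xi_+}\xi\Lambda'(\xi)\,d\xi=\int_{\xi_-}^{\xi_+}\big(\lambda-\Lambda(\xi)\big)\,d\xi>0 .$$
So $b^*$ is the unique minimizer.

At $b^*$, the Hessian in the variables $y$ is
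$$\operatorname{diag}\Big(\frac{\xi_+^2(1+2y_\ell)}{2y_\ell(1+y_\ell)}\Big)-\frac{\xi_+^3}{\lambda}\mathbf 1\mathbf 1^\top .$$
It is positive definite exactly when $\sum_\ell y_\ell/(1+2y_\ell)<1$. This is the inequality $\Lambda'(\xi_+)>0$, which holds.

These conclusions extend to $1/\lambda=0$, where $\Xi=I$, $\psi=0$ and $b_\ell^*=\sqrt{c_\ell}$. The parameters $(1/\lambda,c)$ then range over a compact set. Hence $\mathcal I\ge\kappa|b-b^*|^2$ in a uniform neighborhood of $b^*$. Outside it, $\mathcal I\ge\kappa$ by (10) and joint lower semicontinuity.

At $b^*$ the matrix $\Xi$ is positive definite, and direct substitution gives $\Xi^{-1}b^*=(\sqrt{c_\ell})_\ell$. Near $b^*$ we have $p=\sum_\ell(\Xi^{-1}b)_\ell z_\ell$, so $|p-\theta|\le C|b-b^*|$. Away from $b^*$, (10) gives $|b-b^*|^2+|p-\theta|^2\le C(1+\mathcal Q)\le C\mathcal I$. Decreasing $\kappa$ completes the proof. ∎

*Proof of Theorem 3.2.* Let $\mathcal D$ be the projection of $Z-\Theta$ on $\bigotimes_\ell S_\ell^k$. Give $S_\ell^k$ the basis made of a fixed orthonormal basis of $X_\ell$ followed by $e_{1,\ell},\dots,e_{k,\ell}$. Let $\tau$ have deterministic coordinates in these bases, with $|\tau|\le N^d$. We claim that
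$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{\text{paths}}\exp\Big(N\langle\tau,\mathcal D\rangle+\kappa N\sum_i|b_i-b_i^*|^2\Big)\Big]\le N^{Cks}\exp\big(CN|\tau|^2\big).\tag{11}$$
The sum runs over regular admissible paths, and $b_i,b_i^*\in\mathbb R^d$ are the vectors $b,b^*$ of step $i$.

Condition on $w_0$ and apply Lemma 3.6 for $i=1,\dots,k$. At each stage the weight includes the earlier factors $J$ and the sum over all continuations. In the resulting iterated integral,
$$\mathcal D=w_0+\sum_i(w_i-\theta_i),$$
and $\mathcal G$ forces $|w_i|\le N^d$. Bound each $J_i$ by Lemma 3.7(a), and then the innermost expectation by Lemma 3.7(c). By Stirling's formula, the measure $(N/2\pi)^{\nu/2}de$ has mass at most $N^C\prod_\ell(\exp(1)/c_\ell)^{n_\ell/2}$.

Let $\tau_0$ be the part of $\tau$ in $\bigotimes_\ell X_\ell$, and $\tau_i$ its part in $\bigotimes_\ell S_\ell^i\ominus\bigotimes_\ell S_\ell^{i-1}$. Their norms are deterministic. The average over $w_0$ contributes $\exp(N|\tau_0|^2/2)$. Integrating backwards from $i=k$, it therefore suffices to show, for every past and every $e$, that
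$$\mathbb E_w\sum_u\mathbf 1_{|w|\le N^d}\,\mathfrak m\,\underline b^{-3ds}\exp\Big(N\big[\mathcal Q-\mathcal I+\langle\tau_i,w-\theta_i\rangle+\kappa|b-b^*|^2\big]\Big)\le N^{Cs}\exp\big(CN|\tau_i|^2\big),\tag{12}$$
where $u$ runs over admissible inner points.

The tensors $z_\ell=e_\ell\otimes_\ell v_\ell$ lie in $\mathcal W$. The difference between $\sigma_\ell z_\ell$ and $e_\ell\otimes_\ell u^{-\ell}$ lies in $e_\ell\otimes_\ell F_\ell$. That space is orthogonal to $w$, and to every tensor with factor $e_m$ in a mode $m\ne\ell$. Hence
$$\langle z_\ell,z_m\rangle=\frac{a_\ell a_m}{\sigma_\ell\sigma_m}=\Xi_{\ell m}\quad(\ell\ne m),\qquad\langle w,z_\ell\rangle=\frac{\lambda a_\ell}{\sigma_\ell}=b_\ell ,$$
the second identity being the singular tuple equation tested on $e_\ell$. So Lemma 3.8 applies with $\theta=\theta_i$ and with $p$ the projection of $w$ on the span of the $z_\ell$.

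Since $s\le N/C$, that lemma gives $\underline b^{-3ds}\le\exp(Cs+N\mathcal I/2)$. Because $w-\theta_i\in\mathcal W$, we may replace $\tau_i$ by its projection on $\mathcal W$. With $\tilde p=\tau_i+p$, the remaining exponent divided by $N$ is at most
$$\frac{|p|^2}2+\langle\tau_i,w-p\rangle+\langle\tau_i,p-\theta_i\rangle-\kappa|p-\theta_i|^2\ \le\ \langle\tilde p,w\rangle-\frac{|\tilde p|^2}2+C|\tau_i|^2 .$$

We have $|p|\le N^d$. Moreover, $p$ lies in the image of the map $(\omega,u)\mapsto\sum_\ell\omega_\ell\sigma_\ell z_\ell$, which is polynomial of degree $d$ in $O(s)$ variables. So $\tilde p$ may be replaced by one of $N^{Cs}$ points of $\mathcal W$ that do not depend on $w$, at the cost of a bounded factor. For each such point, the factor $\exp(N\langle\tilde p,w\rangle-N|\tilde p|^2/2)$ only shifts the mean of $w$. Lemma 3.7(b) now gives (12), and (11) follows.

The coordinate tensors of rank at most $k$ form the image of a polynomial map in at most $dks$ variables. Those of norm $\varepsilon$ therefore have an $N^{-3d}$-net of size $N^{Cks}$. Apply Markov's inequality to (11) at each net point, recalling that $N\varepsilon^2=ks\log N$. On $\mathcal G$, outside an event of probability $N^{-ks}$, all regular admissible paths and all net points satisfy
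$$\langle\tau,\mathcal D\rangle+\kappa\sum_i|b_i-b_i^*|^2\le C\varepsilon^2 .$$
As $|\mathcal D|\le2N^d$, this extends to every $\tau$ of rank at most $k$ and norm $\varepsilon$. Using both $\tau$ and $-\tau$ gives (3) and (4). Lemma 3.5 completes the proof. ∎

### 3.3. Optimality

**Proposition 3.9.**

*(a) For $k\le r$, the right side of (5) cannot be replaced by $o(kr/N)$.*

*(b) Let $d=3$ and $r=\lfloor tN\rfloor$, with $t\in(0,c_0)$ fixed. For some signal, the first greedy step is admissible with probability tending to one, and the error in (6) stays bounded away from zero.*

*(c) Theorem 3.3 is false if $\lambda_\star+\delta$ is replaced by $\lambda_\star-\delta$.*

*Proof.* (a) Take orthonormal spikes with $\beta_q=2^{-q}\beta$, and let $\beta\to\infty$ with $Z$ fixed. Along a greedy path, $u_{i,\ell}\to\pm x_{i,\ell}$, so $L_\ell\to I$ and $\Gamma_\ell\to0$. The first term of (5) tends to
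$$\sum_{q\le r,\ i\le k}\langle Z,x_{q,\ell}\otimes_\ell x_i^{-\ell}\rangle^2 ,$$
which has the law of $\chi^2_{kr}/N$.

(b) Take $P=\beta\sum_{q\le r}x\otimes y_q\otimes z_q$ with orthonormal families $(y_q)$ and $(z_q)$, so that $\|P\|=\beta$. The symmetric part of the matrix $(\langle Z,x\otimes y_q\otimes z_{q'}\rangle)_{q,q'}$ has largest eigenvalue $\sqrt{2t}+o(1)$. Hence $\lambda_1\ge\beta+\sqrt{2t}-o(1)$, and
$$f(\lambda_1)-\langle P,u_1^\otimes\rangle\ge\sqrt{2t}+g(\beta)-o(1).$$
This is bounded away from zero for a large fixed $\beta$.

(c) Take $P=0$ and $r=k=1$. The greedy step has $\lambda_1=\lambda_\star+o(1)$, so $f(\lambda_1)=\xi_\star+o(1)$. Equation (6) would give $f(\lambda_1)=o(1)$. ∎

### 3.4. Particular case of a rank-2, order-3 tensor

Let $r=k=2$, $d=3$ and $n_1=n_2=n_3$, with bounded weights. By the Borel–Cantelli lemma, almost surely Theorem 3.3 applies for all large $N$. Consider a subsequential limit of the singular values and alignments of admissible paths, with $|K_{\ell,12}|<1$ for all $\ell$.

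In this limit, (5) gives $\Gamma_\ell H_\ell=I/3$ and $\Gamma_{\ell,ii}=-g(\lambda_i)/3$. Put $\chi_\ell=\Gamma_{\ell,12}$ and $\bar g=g(\lambda_1)g(\lambda_2)$, which lies in $(0,3/2)$. The $(1,2)$ entry of the matrix identity reads
$$3\chi_\ell-\bar g\sum_{m\ne\ell}K_{\ell m,12}\,\chi_m=-\lambda_1\bar g\,K_{\ell,12}.\tag{13}$$
If the alignments do not depend on the mode, and $\eta=\eta_{12}$, then
$$\chi=-\frac{\lambda_1\bar g\,\eta^2}{3-2\bar g\eta}.$$
The seven expressions that are set to zero in [1, Corollary 3.5] then take the values
$$\big(0,\ 0,\ 0,\ 3\chi\eta^2,\ 2\chi\eta\rho_{11},\ 2\chi\eta\rho_{21},\ 2\chi\eta\big).$$

The correction persists without this symmetry. The matrix on the left of (13) is symmetric and strictly diagonally dominant, hence positive definite. So $\sum_\ell\chi_\ell K_{\ell,12}$, which is the right side of (6) for $i=2$, is strictly negative unless all $K_{\ell,12}$ vanish.

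Nonzero $K_{\ell,12}$ do occur for greedy deflation. Take orthonormal $x,z$, let $y=\alpha x+\sqrt{1-\alpha^2}\,z$, and put $P=\beta(x^{\otimes3}+t\,y^{\otimes3})$. Without noise, the first step removes from $P/\beta$ the tensor $x^{\otimes3}$ and the component of $t\,y^{\otimes3}$ tangent to the rank-one manifold, up to $O(t^2)$. The residual is proportional to
$$(z+\alpha x)^{\otimes3}+O(\alpha^2+t).$$
So $|\eta_{12,\ell}|=\alpha+O(\alpha^2+t)$, which lies in $(0,1)$ when $t\ll\alpha\ll1$.

On $\mathcal G$, the noise perturbs $P/\beta$ by $O(1/\beta)$ in spectral norm, uniformly in $N$. For a large fixed $\beta$, both greedy steps are therefore admissible and close to the noiseless ones. No limit point in this example satisfies the system of [1].

## 4. CONCLUSION AND DISCUSSION

Above the noise level, the noise acts on a deflation path like the explicit tensor $\Theta$. This gives finite-size equations for the singular values and alignments up to ranks $o(N/\log N)$, and a data-driven estimate of accuracy in the same range.

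Several questions remain open. The logarithm is the only gap between (5) and the examples of Proposition 3.9. When $k(r+k)\log N$ exceeds $N$, we control the normalized equations on average over the steps, not at every step. We do not treat non-Gaussian noise, nor informative critical points with singular values in $(\lambda_e,\lambda_\star]$. Finally, the theorem constrains all admissible paths at once, and it does not say which solution of the equations a given algorithm selects.
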